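# Semi-fences and the Complete Pre-order Polytope: Short Proofs for Facets and Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P^n$ be the convex hull of the incidence vectors of the total and transitive arc sets of the complete digraph on $n$ nodes. Gurgel and Wakabayashi showed that the semi-$k$-fence inequalities define facets of $\mathcal P^n$ for $k\ge 3$ and $n\ge 2k$. They also stated that separating these inequalities, with $k$ part of the input, is $\mathcal{NP}$-complete. We give short, self-contained proofs of both results. Each semi-$k$-fence inequality is tight at the pre-order that ties all nodes, so it becomes homogeneous when this vertex is taken as the origin. The facet proof then treats all $n$ at once, without a lifting theorem. The hardness proof is a single reduction from CLIQUE, which repairs a gap in the original reductions. It applies even to points satisfying both the triangle- and the total-inequalities, a case that Gurgel and Wakabayashi left open.

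**Keywords:** Complete pre-order, weak order polytope, facet, fence inequality, separation problem.

## 1. Introduction and basic notation

Let $D_n=(V_n,A_n)$ be the complete digraph on $n$ nodes. A set $A\subseteq A_n$ is a *complete pre-order* if it is *total* ($uv\in A$ or $vu\in A$ for all distinct $u,v$) and *transitive* ($uv,vw\in A$ implies $uw\in A$ for all distinct $u,v,w$).

Equivalently, $V_n$ is partitioned into a sequence of blocks, and $uv\in A$ exactly when the block of $u$ does not come after the block of $v$. Nodes in the same block are *tied*, and we write $u\prec v$ if $u$ lies in an earlier block than $v$. A complete pre-order without ties is a *linear order*, which we write as a sequence $\langle u_1,\dots,u_n\rangle$.

With $x^A\in\{0,1\}^{A_n}$ denoting the incidence vector of $A$, the *complete pre-order polytope* is

$$\mathcal P^n=\operatorname{conv}\{x^A \mid A \text{ is a complete pre-order of } D_n\}.$$

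Maximizing a linear function over $\mathcal P^n$ is $\mathcal{NP}$-hard (Wakabayashi [1992]). This led Gurgel and Wakabayashi [1996] to look for facets of $\mathcal P^n$ and to ask how hard they are to separate. The central results of their paper concern the semi-$k$-fence inequalities: these define facets (their Theorem 5), and their separation problem is $\mathcal{NP}$-complete (their Theorems 10 and 11).

We prove these three theorems in full, using no result of that paper. Section 2 describes a change of coordinates. Section 3 proves the facet theorem, for all $k\ge3$ and $n\ge 2k$. Section 4 proves hardness of separation, even for points that satisfy the triangle- and total-inequalities. The pentagon- and heptagon-inequalities of the same paper are not treated here.

The entry of a vector $x\in\mathbb R^{A_n}$ at the arc $uv=(u,v)$ is written $x_{uv}$ or $x(u,v)$. For $B\subseteq A_n$ we put $x(B)=\sum_{a\in B}x_a$. The node set and arc set of a digraph $G$ are $VG$ and $AG$. A valid inequality for a polytope $P$ is *facet-defining* if the face on which it is tight has dimension $\dim P-1$.

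## 2. The polytope $\mathcal P^n$ in strict coordinates

Every point of $\mathcal P^n$ lies in $[0,1]^{A_n}$ and satisfies the *total-inequalities* $x_{uv}+x_{vu}\ge1$ and the *triangle-inequalities* $x_{uv}+x_{vw}-x_{uw}\le1$. Let $Q^n$ be the polytope defined by all these constraints.

In later work $\mathcal P^n$ is usually called the weak order polytope. Doignon and Fiorini [2002] derived facets of it from partition polytopes. Fiorini and Fishburn [2004] proved a general lifting lemma and listed the facets for $n=4$. Further classes of facets are due to Escobedo and Yasmin [2020].

We use the standard passage from a complete pre-order to its strict part (see, for example, Doignon and Rexhep [2016]). Put

$$y_{uv}=1-x_{vu}\qquad\text{for all } uv\in A_n .$$

This is an affine bijection of $\mathbb R^{A_n}$, so it preserves faces and their dimensions. It sends the incidence vector of a complete pre-order to its *strict vector*, in which $y_{uv}=1$ if $u\prec v$ and $y_{uv}=0$ otherwise. In particular, the pre-order with a single block is sent to the origin. The total- and triangle-inequalities become

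$$y_{uv}+y_{vu}\le1, \tag{1}$$

$$y_{uw}\le y_{uv}+y_{vw}. \tag{2}$$

## 3. Semi-$k$-fence facets of $\mathcal P^n$

Semi-fences are a modification of the fences that Grötschel, Jünger and Reinelt [1985] introduced for the linear ordering polytope. Below, the indices $j$ and $l$ range over $\{1,\dots,k\}$.

**Definition 1.** Let $S=\{s_1,\dots,s_k\}$ and $I=\{i_1,\dots,i_k\}$ be disjoint $k$-element subsets of $V_n$. The *semi-$k$-fence* $G$ with *pivot* $(s_k,i_k)$ has node set $S\cup I$ and arc set $AG_+\cup AG_-$, where

$$AG_+=\{(s_k,i_k)\}\cup\{(i_l,s_j)\mid j\ne l\},\qquad AG_-=\{(i_j,s_j)\mid j<k\}.$$

It induces the *semi-$k$-fence inequality*

$$x(AG_+)-x(AG_-)\le k^2-2k+2. \tag{3}$$

The right-hand side of (3) equals $|AG_+|-|AG_-|$. Hence the constants cancel when we substitute $x_{uv}=1-y_{vu}$, and (3) becomes

$$\sigma(y):=y(i_k,s_k)+\sum_{j\ne l}y(s_j,i_l)-\sum_{j<k}y(s_j,i_j)\ \ge\ 0. \tag{4}$$

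The only earlier proof of the next theorem that we know is that of Gurgel and Wakabayashi [1996]. It establishes validity by counting arcs in three cases. It then determines the coefficients for $n=2k$ class by class, leaving two classes to the reader, and ends by invoking a dimension theorem and a lifting theorem.

We keep two of its ingredients: the linear orders in (5), and the device of tying two consecutive nodes. Our validity argument is a variant of the one used for fence-type inequalities on interval orders (Doignon and Rexhep [2016], Theorem 7). The saving comes from the homogeneous form (4), in which a single tight pre-order can force a coefficient to vanish.

**Theorem 2.** For $k\ge3$ and $n\ge2k$, the semi-$k$-fence inequality (3) is facet-defining for $\mathcal P^n$.

**Proof.** *Validity.* Let $y$ be the strict vector of a complete pre-order, and choose $t$ so that no node of $I$ comes strictly after $i_t$. Then $s_j\prec i_j$ implies $s_j\prec i_t$, so

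$$y(s_j,i_j)\le y(s_j,i_t)\qquad\text{for } j<k,\ j\ne t .$$

If $t=k$, this covers every negative term of $\sigma$. If $t<k$, one negative term remains, and by (2),

$$y(s_t,i_t)\le y(s_t,i_k)+y(i_k,s_k)+y(s_k,i_t).$$

The terms on the right-hand sides are distinct positive terms of $\sigma$. Hence $\sigma(y)\ge0$.

*Tight orders.* Call a complete pre-order, and its strict vector $y$, *tight* if $\sigma(y)=0$. For $j\neq l$, consider the linear orders

$$\begin{aligned}
O_j&=\langle\, I\setminus\{i_j\},\ s_j,\ i_j,\ S\setminus\{s_j\}\,\rangle,\\
O_{jl}&=\langle\, I\setminus\{i_j,i_l\},\ s_j,\ i_j,\ s_l,\ i_l,\ S\setminus\{s_j,s_l\}\,\rangle .
\end{aligned} \tag{5}$$

Each set may be listed in any order, and the nodes outside $G$ may be inserted anywhere. The arcs from $S$ to $I$ on which $y=1$ are exactly

$$(s_j,i_j)\ \text{ in } O_j,\qquad (s_j,i_j),\ (s_l,i_l),\ (s_j,i_l)\ \text{ in } O_{jl}. \tag{6}$$

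A linear order has $y(i_k,s_k)=1-y(s_k,i_k)$, and therefore

$$\sigma(y)=1+\sum_{j\ne l}y(s_j,i_l)-\sum_{j\le k}y(s_j,i_j).$$

By (6), all the orders (5) are tight.

*Dimension.* Let $b\in\mathbb R^{A_n}$ be orthogonal to every tight vector, and suppose that $b(i_k,s_k)=0$. We show that $b=0$.

(a) Let $uv$ be an arc that has both ends in $I$, has both ends in $S$, has an end outside $G$, or is of the form $(i_l,s_j)$ with $l\ne j$. Some order $O_j$ has $u$ immediately before $v$. (In the first two cases take $j$ different from the indices of $u$ and $v$, which is possible as $k\ge3$.) Tying $u$ and $v$ changes only the entry $y_{uv}$, which does not occur in $\sigma$. So two tight vectors differ in this entry alone, and $b_{uv}=0$.

(b) For $j<k$, take the pre-order with first block $\{i_j\}$ and second block $V_n\setminus\{i_j\}$. Its strict vector is the incidence vector of the arcs leaving $i_j$. None of these occurs in $\sigma$, so it is tight. Thus $b$ sums to zero over these arcs, and (a) gives $b(i_j,s_j)=0$.

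(c) Now $b$ vanishes except possibly on arcs from $S$ to $I$. By (6), the order $O_j$ gives $b(s_j,i_j)=0$ for every $j$. The order $O_{jl}$ then gives $b(s_j,i_l)=0$ for $j\ne l$. Hence $b=0$.

It follows that the orthogonal complement of the tight vectors has dimension at most one, so they span the hyperplane $\sigma=0$. The origin is one of them, so the face defined by (3) has dimension $n(n-1)-1$. Finally, a linear order with all of $I$ before all of $S$ has $\sigma=1$. Thus $\dim\mathcal P^n=n(n-1)$ and the face is a facet. ∎

## 4. Complexity of the separation problem for semi-$k$-fences

Gurgel and Wakabayashi [1996] formulate separation as the following problem, called SFENCE.

**Instance:** A rational vector $x\in[0,1]^{A_n}$ and an integer $k$ with $3\le k\le n/2$.

**Question:** Does $x$ violate some semi-$k$-fence inequality?

They give one reduction for arbitrary $x$ and a second for $x$ satisfying the triangle-inequalities. In their Remark 1 they ask about points that also satisfy the total-inequalities, that is, about $x\in Q^n$.

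Following an approach of Müller [1996], they reduce from the problem below, which is $\mathcal{NP}$-complete (Karp [1972]) and is called CLIQUE.

**Instance:** A simple graph $H=(U,E)$ and an integer $k$ with $3\le k\le|U|$.

**Question:** Does $H$ have $k$ pairwise adjacent nodes?

We keep their idea of placing the data on the arcs from one copy of $U$ to another, but choose different weights. Since (2) and (4) are homogeneous, we can work with integer lengths and obtain (1) by scaling.

**Lemma 3.** Let $V',V''$ partition $V_n$, let $M>0$, and let $d:A_n\to[0,M]$ be equal to $M$ on every arc that does not go from $V'$ to $V''$. Put $x_{uv}=1-d(v,u)/(2M)$. Then $x\in Q^n$. Moreover, $x$ violates (3) if and only if $S\subseteq V'$, $I\subseteq V''$ and

$$\sum_{j<k}d(s_j,i_j)-\sum_{j\ne l}d(s_j,i_l)>M. \tag{7}$$

**Proof.** Here $y=d/(2M)$ has entries in $[0,\frac12]$, so the bounds and (1) hold. The arcs $uv$ and $vw$ cannot both go from $V'$ to $V''$. Hence one of them has the maximum length $M$, which gives (2).

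The point $x$ violates (3) exactly when $\sigma(d)<0$. The negative terms of $\sigma(d)$ add up to at most $(k-1)M$. If some $s_j\notin V'$, then the $k-1$ positive terms $d(s_j,i_l)$, $l\ne j$, all equal $M$, and so $\sigma(d)\ge0$. The same holds if some $i_l\notin V''$. In the remaining case $d(i_k,s_k)=M$, and $\sigma(d)<0$ is (7). ∎

**Theorem 4.** SFENCE is $\mathcal{NP}$-complete, even if $x$ is required to satisfy all triangle- and total-inequalities.

**Proof.** A violated semi-$k$-fence is a certificate, so the problem is in $\mathcal{NP}$. Given an instance $H=(U,E)$, $k$ of CLIQUE, let $V'=\{v'\mid v\in U\}$ and $V''=\{v''\mid v\in U\}$ be disjoint copies of $U$. Apply Lemma 3 with $n=2|U|$, $M=2k-3\ge3$ and

$$d(v',w'')=\begin{cases}2&\text{if } v=w,\\ 0&\text{if } vw\in E,\\ 1&\text{otherwise.}\end{cases}$$

This produces, in polynomial time, a point $x\in Q^n$. We keep the same $k$.

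By the lemma, we need only consider semi-$k$-fences with $s_j=v_j'$ and $i_j=w_j''$, where $v_j,w_j\in U$. For these, the left-hand side of (7) is an integer no larger than $2(k-1)=M+1$. So (7) holds exactly when this bound is attained, that is, when

$$v_j=w_j\ \text{ for all } j<k\qquad\text{and}\qquad v_jw_l\in E\ \text{ for all } j\ne l .$$

These conditions give $v_jv_l\in E$ whenever $l<j$, so $\{v_1,\dots,v_k\}$ is a clique. Conversely, any clique $\{v_1,\dots,v_k\}$ satisfies them with $w_j=v_j$ for all $j$. ∎

**Remark 1.** The three values of $d$ force $s_j$ and $i_j$, for $j<k$, to be copies of the same node. The two reductions in the 1996 manuscript, which seek a clique of size $k-1$, do not force this, and as written they can answer incorrectly.

For example, take $k=4$ and the 6-cycle with nodes $u_1,u_2,u_3,w_1,w_2,w_3$ and edges $u_jw_l$ for $j\ne l$. In the notation of that manuscript, let $S=\{u_1,u_2,u_3,n\}$ and $I=\{\widehat w_1,\widehat w_2,\widehat w_3,\widehat n\}$, indexed in this order. The left-hand side of (3) is $10.75$ for the weights of its Theorem 10, and $10.1$ for those of its Theorem 11. Both exceed $10$, although the graph has no clique of size 3. Theorem 4 shows that the statements of both theorems are nevertheless true.

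**Remark 2.** The problem remains $\mathcal{NP}$-complete for $x\in Q^n$ if $k$ is not prescribed, so that we ask for a violated inequality with any $k\ge3$. Here we use a different known result: it is $\mathcal{NP}$-complete to decide whether a bipartite graph has an *induced matching* with $r$ edges, that is, $r$ disjoint edges no two of which are joined by an edge (Stockmeyer and Vazirani [1982], Cameron [1989]).

Assume $r\ge2$, add an isolated node to each side of the graph, and call the sides $V'$ and $V''$. Apply Lemma 3 with $M=r-1$, where an arc from $V'$ to $V''$ has $d=1$ if its ends are adjacent and $d=0$ otherwise.

An induced matching with $r$ edges, together with the two isolated nodes as pivot, satisfies (7) with $k=r+1$. Conversely, suppose that $S\subseteq V'$ and $I\subseteq V''$ satisfy (7). Start with the edges of the form $s_ji_j$, $j<k$. For each edge of the form $s_ji_l$, $j\ne l$, discard $s_ji_j$ if it is present. What remains is an induced matching, and by (7) it has at least $r$ edges.

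## References

[1] K. Cameron. *Induced matchings.* Discrete Appl. Math. 24, 97–102, 1989.

[2] J.-P. Doignon and S. Fiorini. *Facets of the weak order polytope derived from the induced partition projection.* SIAM J. Discrete Math. 15, 112–121, 2002.

[3] J.-P. Doignon and S. Rexhep. *Primary facets of order polytopes.* J. Math. Psych. 75, 231–245, 2016. arXiv:1511.00314.

[4] A.R. Escobedo and R. Yasmin. *Derivations of large classes of facet defining inequalities of the weak order polytope using ranking structures.* arXiv:2008.03799, 2020.

[5] S. Fiorini and P.C. Fishburn. *Weak order polytopes.* Discrete Math. 275, 111–127, 2004.

[6] M. Grötschel, M. Jünger and G. Reinelt. *Facets of the linear ordering polytope.* Math. Programming 33, 43–60, 1985.

[7] M.A.M.C. Gurgel and Y. Wakabayashi. *The complete pre-order polytope: facets and separation problem.* Manuscript, Universidade de São Paulo, 1996.

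[8] R.M. Karp. *Reducibility among combinatorial problems.* In: Complexity of Computer Computations, Plenum Press, New York, 85–103, 1972.

[9] R. Müller. *On the partial order polytope of a digraph.* Math. Programming 73, 31–49, 1996.

[10] L.J. Stockmeyer and V.V. Vazirani. *NP-completeness of some generalizations of the maximum matching problem.* Inform. Process. Lett. 15, 14–19, 1982.

[11] Y. Wakabayashi. *Medians of binary relations: computational complexity.* Technical Report SC 92–4, ZIB, Berlin, 1992.
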